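# EXACT WORST-CASE RATES OF SUBSPACE CORRECTION METHODS FOR NEARLY SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive subspace correction for finite dimensional symmetric positive definite systems $A_0+\epsilon A_1$ with semidefinite $A_0$ and $A_1$. For exact subspace solvers, and for convergent ones whose local forms are affine in $\epsilon$, we prove a parameter-free identity for the worst convergence rate over all $\epsilon>0$. The identity needs no kernel decomposition assumption, and it extends to any number of parameters. It replaces an estimate of Lee, Wu, Xu and Zikatanov, which can exceed the true constant by an arbitrarily large factor. For one parameter, we show that the constant is the value of a semidefinite program, and we characterize the worst case of every singular value of the error operator. Finally, if exact solvers give the rate $\rho$, then arbitrary solvers with relative energy error at most $\delta<1$ give a rate of at most $(\rho+\delta)/(1+\rho\delta)$. No smaller bound in terms of $\rho$ and $\delta$ is possible.

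*Keywords*: Nearly singular problems; subspace corrections; Xu–Zikatanov identity; inexact solvers.

AMS Subject Classification: 65F10, 65N55, 15A22

## 1. Introduction

This paper is concerned with iterative methods for the family of equations

$$Au=(A_0+\epsilon A_1)u=f,\qquad \epsilon>0, \tag{1.1}$$

on a finite dimensional real Hilbert space $V$. In the basic case, $A_0$ is symmetric and positive semidefinite with kernel $\mathcal N$, and $A_1$ is symmetric and positive definite. Such families come from $H(\mathrm{div})$ and $H(\mathrm{curl})$ problems, nearly incompressible elasticity and augmented Lagrangian methods.

Given subspaces with $V=\sum_{i=1}^JV_i$, let $E$ be the error operator of one sweep of successive corrections, and write its energy norm as $\|E\|_a^2=1-1/K(\epsilon)$. The robustness of the method is measured by

$$K_*=\sup_{\epsilon>0}K(\epsilon).$$

Lee, Wu, Xu and Zikatanov (Ref. 6, Theorem 4.2) estimated $K_*$ for exact subspace solvers under the assumption

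**(A1)** $\ \mathcal N=\sum_{i=1}^J(V_i\cap\mathcal N)$.

To state their result, let $a_k(u,v)=(A_ku,v)$ and $|v|_k^2=a_k(v,v)$. Let $P_{i,k}$ be an $a_k$-orthogonal projection onto $V_i$, and let $\mathcal N^\perp$ be the $a_1$-orthogonal complement of $\mathcal N$. For a decomposition $v=\sum_iv_i$ with $v_i\in V_i$, we always write $w_i=\sum_{j\ge i}v_j$. The estimate is

$$K_*\le 2(\alpha+\beta), \tag{1.2}$$

where

$$\alpha=\sup_{v\in\mathcal N^\perp}\inf_{\sum v_i=v}\sum_{i=1}^J\left(\frac{|P_{i,0}w_i|_0^2}{|v|_0^2}+\frac{|P_{i,1}w_i|_1^2}{|v|_1^2}\right),\qquad
\beta=\sup_{v\in\mathcal N}\inf_{\substack{\sum v_i=v\\ v_i\in V_i\cap\mathcal N}}\sum_{i=1}^J\frac{|P_{i,1}w_i|_1^2}{|v|_1^2}.$$

Theorem 4.3 of Ref. 6 is a corresponding upper bound for linear inexact solvers.

A small example shows how much can be lost in (1.2). Take

$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\epsilon\begin{pmatrix}1&0\\0&1\end{pmatrix}, \tag{1.3}$$

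and perform $\nu$ Gauss–Seidel sweeps followed by one correction on $\mathcal N$. The values in Table 1 are derived in Sec. 5.1. As $\nu$ grows, the method improves while the estimate deteriorates. We shall see that no better choice of $\epsilon$-independent decompositions of $v$ repairs this. Nor can $K_*$ be read off from the limits $\epsilon\to0$ and $\epsilon\to\infty$, since $K(\epsilon)\to1$ in both.

Table 1. The true constant and the estimate (1.2) for problem (1.3).

| $\nu$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $K_*$ | 1.080 | 1.029 | 1.010 | 1.005 | 1.001 |
| lower bound for $2(\alpha+\beta)$ | 4 | 6 | 12 | 22 | 102 |

The loss disappears if the decomposition of $v$ may also depend on test functions $y_i\in V_i$. For exact solvers, our first result (Theorem 3.1) reads

$$K_*=\sup_{v\in V,\ y_i\in V_i}\ \inf_{\sum v_i=v}\ \max_{k=0,1}\ \frac{\sum_{i=1}^J\big(2a_k(y_i,w_i)-|y_i|_k^2\big)}{|v|_k^2}. \tag{1.4}$$

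Throughout the paper, $x/0$ means $0$ if $x\le0$ and $\infty$ if $x>0$. The right-hand side contains no parameter, and (A1) is not assumed. The theorem covers any number of semidefinite terms, as well as convergent inexact solvers whose local forms depend linearly on the parameters. It implies (1.2) without the factor 2.

Our second result (Theorem 3.2) is for one parameter. It shows that the decomposition in (1.4) can be chosen linear in $(v,y_1,\dots,y_J)$, with arbitrarily small loss. It also characterizes the worst case of each singular value of $E$, so it remains informative when (A1) fails. Our third result (Theorem 4.1) is the optimal bound $(\rho+\delta)/(1+\rho\delta)$ for solvers of relative accuracy $\delta$, where $\rho$ is the rate with exact solvers. These solvers may be nonlinear and may depend on $\epsilon$ in any way. For linear solvers there is a corresponding lower bound.

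Local kernel decompositions were used for robust multigrid by Schöberl (Ref. 13) and by Arnold, Falk and Winther (Ref. 1). The singular case $\epsilon=0$ is analyzed in Refs. 7 and 12. Upper bounds in the spirit of (1.2) have since been obtained for parallel corrections (Ref. 14), convex problems (Ref. 4) and sums of two singular operators (Ref. 5). For the exact additive method with several penalties, Bhattacharjee (Ref. 2) characterized when the worst condition number is finite and gave upper bounds for it.

For a single fixed operator, the exact rate is given by the Xu–Zikatanov identity (Ref. 15), which is our starting point. Decompositions that depend on local corrections occur, again for a fixed operator, in Park's extension of that identity (Ref. 11). What (1.4) adds is that one decomposition serves all parameter values with no loss. Exact elimination of one real parameter by matrix inequalities has precedents in control theory (Ref. 9). Inexact and exact methods were compared in the two-grid setting in Ref. 10.

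Section 2 contains the setting and two lemmas. The identities are proved in Sec. 3, and general inexact solvers are treated in Sec. 4. Section 5 gives three examples concerning sharpness, and Sec. 6 concludes.

## 2. Notation and Preliminaries

Let $n=\dim V$, and let $a_0,\dots,a_p$ be symmetric positive semidefinite forms on $V$ whose sum is positive definite. For $t\in(0,\infty)^{p+1}$ we set

$$a=\sum_{k=0}^pt_ka_k,\qquad \|v\|_a^2=a(v,v).$$

Problem (1.1) corresponds to $p=1$ and $t=(1,\epsilon)$. Adjoints and singular values $\sigma_1\ge\dots\ge\sigma_n$ are taken with respect to $a$. The subspaces $V_1,\dots,V_J$ are nonzero, do not depend on $t$, and span $V$. We write $P_i$ for the $a$-orthogonal projection onto $V_i$.

### 2.1. *The algorithm*

On $V_i$ we are given bilinear forms $b_{i,0},\dots,b_{i,p}$, not necessarily symmetric, and we put $b_i=\sum_kt_kb_{i,k}$.

**Algorithm 2.1.** One sweep takes $u_0$ to $u_J$ as follows. For $i=1,\dots,J$, find $y_i\in V_i$ such that

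$$b_i(y_i,z)=(f,z)-a(u_{i-1},z),\qquad\forall z\in V_i,$$

and set $u_i=u_{i-1}+y_i$.

Let $d_i(y,z)=b_i(y,z)+b_i(z,y)-a(y,z)$. Our standing assumption is

**(H)** For every $t$ and every $i$, the form $d_i$ is positive definite on $V_i$.

Under (H) the local problems are uniquely solvable, and step $i$ lowers the squared energy error by $d_i(y_i,y_i)$. Thus (H) says that each local iteration is a strict contraction on $V_i$. No uniformity in $t$ is required. Examples are exact solvers ($b_{i,k}=a_k$), relaxed solvers ($b_{i,k}=a_k/\omega$ with $0<\omega<2$), and one Gauss–Seidel sweep in a fixed basis of $V_i$.

The error operator $E$ is defined by $u-u_J=E(u-u_0)$. It is unchanged when $t$ is multiplied by a positive number. We shall see that $\|E\|_a<1$, and we define

$$K_*^{(r)}=\sup_t\frac1{1-\sigma_{r+1}(E)^2}\quad(0\le r<n),\qquad K_*=K_*^{(0)}.$$

### 2.2. *The augmented forms*

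As in Refs. 3 and 12, we work on the product space $\widetilde V=V_1\times\dots\times V_J$, with $\Pi\tilde v=\sum_iv_i$. Define

$$M(\tilde y,\tilde z)=\sum_ib_i(y_i,z_i)+\sum_{j<i}a(y_j,z_i),\qquad D(\tilde y,\tilde z)=\sum_id_i(y_i,z_i),$$

$$F(\tilde v,\tilde y)=2M(\tilde y,\tilde v)-D(\tilde y,\tilde y).$$

The same formulas with $a_k,b_{i,k}$ in place of $a,b_i$ define $M_k$, $D_k$ and $F_k$. These do not depend on $t$, and $F=\sum_kt_kF_k$. By (H) and continuity, each $D_k$ is semidefinite, and $\sum_kD_k$ is definite. For exact solvers, $F_k$ is the numerator in (1.4).

Expanding $\|\Pi\tilde y\|_a^2$ gives

$$2M(\tilde y,\tilde y)=D(\tilde y,\tilde y)+\|\Pi\tilde y\|_a^2. \tag{2.1}$$

In particular, $M$ is nondegenerate. If $e$ is the initial error, the corrections in Algorithm 2.1 form the vector $Ye\in\widetilde V$ determined by

$$M(Ye,\tilde z)=a(e,\Pi\tilde z),\qquad\forall\tilde z\in\widetilde V, \tag{2.2}$$

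and $Ee=e-\Pi Ye$.

The first lemma is the Xu–Zikatanov identity in saddle point form. We prove it because we need the saddle point itself.

**Lemma 2.1.** *For each $t$, the operator $H=I-E^*E$ is positive definite. Put $h(v)=a(H^{-1}v,v)$. There are linear maps $R,Z:V\to\widetilde V$, depending on $t$, such that $\Pi R=I$ and*

$$F(\tilde v,Zv)=h(v)=D(Zv,Zv)\qquad\text{whenever }\Pi\tilde v=v, \tag{2.3}$$

$$F(Rv,\tilde y)=2D(Zv,\tilde y)-D(\tilde y,\tilde y)\le h(v),\qquad\forall\tilde y\in\widetilde V, \tag{2.4}$$

$$D(Rv,Rv)\le4h(v). \tag{2.5}$$

**Proof.** By (2.1) and (2.2),

$$a(He,e)=2a(e,\Pi Ye)-\|\Pi Ye\|_a^2=D(Ye,Ye).$$

Since $\Pi$ is onto, $Y$ is injective, so $H$ is positive definite. Polarization gives $a(He,e')=D(Ye,Ye')$.

Let $Z=YH^{-1}$. Then $D(Zv,Zv)=h(v)$. If $\Pi\tilde v=v$, then $M(Zv,\tilde v)=h(v)$ by (2.2). This proves (2.3).

Define $Rv$ by $M(\tilde z,Rv)=D(Zv,\tilde z)$ for all $\tilde z$. Then (2.4) holds. For every $e'\in V$,

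$$a(e',\Pi Rv)=M(Ye',Rv)=D(YH^{-1}v,Ye')=a(v,e'),$$

so $\Pi Rv=v$. Finally, (2.1) gives $D(Rv,Rv)\le2M(Rv,Rv)=2D(Zv,Rv)$, and (2.5) follows from the Cauchy–Schwarz inequality. □

Note that the eigenvalues of the form $h$ relative to $a$ are the numbers $(1-\sigma_j(E)^2)^{-1}$.

### 2.3. *Pairs of quadratic forms*

For $\ell=1$, the next lemma is a version of Yuan's lemma (Ref. 16). Its complex counterpart is closely related to the description of higher rank numerical ranges by Li and Sze (Ref. 8). We give a direct proof over the reals.

**Lemma 2.2.** *Let $Q_0,Q_1$ be quadratic forms on a finite dimensional real space $X$. Suppose that for every $\epsilon>0$, the form $Q_0+\epsilon Q_1$ is nonnegative on some subspace of dimension $\ell$. Then there is a subspace of dimension $\ell$ on which both $Q_0$ and $Q_1$ are nonnegative.*

**Proof.** Identify the forms with symmetric matrices. Call a pair *generic* if both matrices are invertible and $Q_1^{-1}Q_0$ has simple eigenvalues. Generic pairs are dense, since they form the complement of the zero set of a nonzero polynomial.

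For $\eta>0$, choose a generic pair with $Q_k<Q_k'<Q_k+\eta I$. Every $Q_0'+\epsilon Q_1'$ then has at least $\ell$ positive eigenvalues. It suffices to find an $\ell$-dimensional subspace on which $Q_0'$ and $Q_1'$ are positive definite. Indeed, orthonormal bases of these subspaces converge along a sequence $\eta\to0$, and the limit spans the required subspace. We now drop the primes.

Extend both forms bilinearly to the complexification of $X$. Eigenvectors of $Q_1^{-1}Q_0$ with different eigenvalues are orthogonal for both forms. Since $Q_1$ is nondegenerate, $Q_1(z,z)\ne0$ for each eigenvector $z$. Thus $X$ is a direct sum, orthogonal for both forms, of real eigenlines and of planes belonging to pairs of nonreal eigenvalues.

Consider such a plane, with $Q_0z=\lambda Q_1z$. For $\mu\in\mathbb C$, put $x=\operatorname{Re}(\mu z)$ and $\zeta=\mu^2Q_1(z,z)/2$. Then

$$Q_1(x)=\operatorname{Re}\zeta,\qquad Q_0(x)=\operatorname{Re}(\lambda\zeta).$$

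As $\lambda$ is not real, $(Q_0(x),Q_1(x))$ takes all values in $\mathbb R^2$. Hence the plane contains a vector on which both forms are positive, and it contributes exactly one positive eigenvalue to each $Q_0+\epsilon Q_1$.

On an eigenline, neither form vanishes. Let $c$ be the number of planes plus the number of lines on which both forms are positive. On the lines where the signs differ, choose spanning vectors $x_j$ or $x_j'$ on which $(Q_0,Q_1)$ takes the values

$$(r_j,-1),\quad r_1\ge r_2\ge\dots>0,\qquad\text{or}\qquad(-s_j,1),\quad 0<s_1\le s_2\le\cdots,$$

respectively. If $q=\ell-c\le0$, we are done. Otherwise, counting positive eigenvalues gives

$$\#\{j:r_j>\epsilon\}+\#\{j:s_j<\epsilon\}\ge q,\qquad\forall\epsilon>0.$$

Taking $\epsilon$ small shows that $r_1,\dots,r_q$ exist. Taking $\epsilon=r_j$ with $j\le q$ shows that $s_{q+1-j}$ exists and is smaller than $r_j$. Choose $\tau_j$ with $1<\tau_j^2<r_j/s_{q+1-j}$. Both forms are positive on $x_j+\tau_jx'_{q+1-j}$.

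We now have $c+q=\ell$ vectors that are mutually orthogonal and positive for both forms. Their span is the subspace sought. □

## 3. Abstract Convergence Analysis

### 3.1. *An identity for the worst-case rate*

**Theorem 3.1.** *Assume* (H). *For any number $p$ of parameters, Algorithm 2.1 satisfies $\sup_t\|E\|_a^2=1-1/K_*$, where*

$$K_*=\sup_{v\in V,\ \tilde y\in\widetilde V}\ \inf_{\Pi\tilde v=v}\ \max_{0\le k\le p}\ \frac{F_k(\tilde v,\tilde y)}{|v|_k^2}. \tag{3.1}$$

*The value $\infty$ is allowed on both sides.*

**Proof.** Let $K$ be a real number larger than the right-hand side. Fix $t$ and $v$, and take $\tilde y=Zv$. There is a decomposition $\tilde v$ of $v$ with $F_k(\tilde v,Zv)\le K|v|_k^2$ for all $k$. Multiplying by $t_k$, summing and using (2.3), we get $h(v)\le K\|v\|_a^2$. Hence $K_*\le K$.

Conversely, suppose that $K_*<\infty$, and fix $v$ and $\tilde y$. The functions

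$$g_k(\tilde v)=F_k(\tilde v,\tilde y)-K_*|v|_k^2$$

are affine on the affine space $\{\tilde v:\Pi\tilde v=v\}$. We must show that the inequalities $g_k\le0$ have a common solution there. If they do not, Farkas' lemma gives $\tau_k\ge0$ such that $\sum_k\tau_kg_k\equiv1$ on this space.

Some $\tau_k$ may vanish, so we take $t_k=\tau_k+s$ with $s>0$. Let $\tilde v_s=Rv$ for this $t$. By (2.4),

$$1+s\sum_kg_k(\tilde v_s)=F(Rv,\tilde y)-K_*\|v\|_a^2\le h(v)-K_*\|v\|_a^2\le0. \tag{3.2}$$

By (2.5),

$$s\sum_kD_k(\tilde v_s,\tilde v_s)\le D(Rv,Rv)\le4K_*\|v\|_a^2.$$

The last quantity stays bounded as $s\to0$, and $\sum_kD_k$ is definite. Therefore $\tilde v_s=O(s^{-1/2})$. Since the $g_k$ are affine, the left-hand side of (3.2) tends to 1, a contradiction. □

The earlier estimate is recovered by choosing the decomposition before the test functions.

**Corollary 3.1.** *For exact subspace solvers,*

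$$K_*\le K^\flat:=\sup_{v\in V}\ \inf_{\sum v_i=v}\ \max_k\ \frac{\sum_i|P_{i,k}w_i|_k^2}{|v|_k^2},$$

*with equality if the sum $V=\sum_iV_i$ is direct. If $p=1$, $a_1$ is definite and* (A1) *holds, then $K^\flat\le\alpha+\beta$.*

**Proof.** We have $\max_{\tilde y}F_k(\tilde v,\tilde y)=\sum_i|P_{i,k}w_i|_k^2$. This gives the inequality, and it gives equality when $\tilde v$ is determined by $v$.

For the last assertion, let $\alpha'>\alpha$ and $\beta'>\beta$. Write $v=v'+\varphi$ with $v'\in\mathcal N^\perp$ and $\varphi\in\mathcal N$. Add decompositions of $v'$ and $\varphi$ for which the expressions defining $\alpha$ and $\beta$ are at most $\alpha'$ and $\beta'$. The components of $\varphi$ lie in $\mathcal N$, so the numerator for $k=0$ is at most $\alpha'|v|_0^2$. The numerator for $k=1$ is at most

$$\big(\sqrt{\alpha'}\,|v'|_1+\sqrt{\beta'}\,|\varphi|_1\big)^2\le(\alpha'+\beta')|v|_1^2.\qquad\square$$

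### 3.2. *Linear decompositions and the other singular values*

The preceding proof chooses a decomposition separately for each $(v,\tilde y)$. For one parameter, a single linear operator suffices.

**Theorem 3.2.** *Assume* (H), *and let $p=1$ and $0\le r<n$. Then $K_*^{(r)}$ is the infimum of the numbers $K$ for which there exist a subspace $U\subset V\times\widetilde V$ of codimension $r$ and a linear map $\Phi:U\to\widetilde V$ such that*

$$\Pi\Phi(v,\tilde y)=v,\qquad F_k(\Phi(v,\tilde y),\tilde y)\le K|v|_k^2,\qquad\forall(v,\tilde y)\in U,\quad k=0,1. \tag{3.3}$$

*Here $\inf\emptyset=\infty$.*

**Proof.** Suppose that (3.3) holds, and fix $t=(1,\epsilon)$. The vectors $v$ with $(v,Zv)\in U$ form a subspace of $V$ of codimension at most $r$. On this subspace, (2.3) gives

$$h(v)=F(\Phi(v,Zv),Zv)\le K\|v\|_a^2.$$

By the Courant–Fischer theorem, $(1-\sigma_{r+1}(E)^2)^{-1}\le K$. Thus $K_*^{(r)}\le K$.

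Now suppose that $\kappa=K_*^{(r)}<K<\infty$. Choose $\theta\in(\kappa/K,1)$, and then $\eta>0$ such that

$$\eta\le1-\theta,\qquad4\eta\kappa\le K-\kappa/\theta.$$

On $\widetilde V\times\widetilde V$, consider the two quadratic forms

$$Q_k(\tilde v,\tilde y)=K|\Pi\tilde v|_k^2-F_k(\tilde v,\tilde y)-\eta D_k(\tilde v,\tilde v)-\eta D_k(\tilde y,\tilde y),\qquad k=0,1.$$

Fix $\epsilon>0$. There is a subspace $W_\epsilon\subset V$ of codimension $r$ on which $h(v)\le\kappa\|v\|_a^2$. For $v\in W_\epsilon$, (2.3), (2.4) and Young's inequality yield

$$F(Rv,\tilde y)\le\frac\kappa\theta\|v\|_a^2-(1-\theta)D(\tilde y,\tilde y).$$

Together with (2.5), this gives

$$(Q_0+\epsilon Q_1)(Rv,\tilde y)\ge\Big(K-\frac\kappa\theta-4\eta\kappa\Big)\|v\|_a^2+(1-\theta-\eta)D(\tilde y,\tilde y)\ge0.$$

So $Q_0+\epsilon Q_1$ is nonnegative on $RW_\epsilon\times\widetilde V$, which has dimension $\ell=n-r+\dim\widetilde V$. By Lemma 2.2, both $Q_0$ and $Q_1$ are nonnegative on one subspace $L$ of dimension $\ell$.

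The map $(\tilde v,\tilde y)\mapsto(\Pi\tilde v,\tilde y)$ is injective on $L$. Indeed, if $(\tilde v,0)\in L$ and $\Pi\tilde v=0$, then

$$0\le(Q_0+Q_1)(\tilde v,0)=-\eta(D_0+D_1)(\tilde v,\tilde v),$$

so $\tilde v=0$. The image $U$ of $L$ therefore has codimension $r$ in $V\times\widetilde V$. Let $\Phi$ be the first component of the inverse map. Since $Q_k\ge0$ on $L$ and $D_k\ge0$, we obtain (3.3). □

**Remark 3.1.** For $r=0$ we have $U=V\times\widetilde V$. Then (3.3) consists of one linear equation and two linear matrix inequalities in the unknowns $(K,\Phi)$. Hence $K_*$ is the value of a semidefinite program in which $\epsilon$ does not appear.

We next determine which of the constants are finite in the setting of (1.2). Let $\pi$ be the $a_1$-orthogonal projection onto $\mathcal N^\perp$. Denote by $E_{\mathcal N}$ the error operator of exact corrections on $(\mathcal N,a_1)$ with the subspaces $V_i\cap\mathcal N$. Denote by $E_0$ the one on $(\mathcal N^\perp,a_0)$ with the subspaces $\pi V_i$.

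**Proposition 3.1.** *Let $p=1$, let $a_1$ be definite, and let the solvers be exact. As $\epsilon\to0$, the singular values of $E$ converge to those of $E_{\mathcal N}\oplus E_0$. Moreover, $K_*^{(r)}<\infty$ if and only if*

$$r\ge\dim\mathcal N-\dim\sum_i(V_i\cap\mathcal N). \tag{3.4}$$

**Proof.** Let $G=\sqrt\epsilon\,(I-\pi)+\pi$ and $\langle u,v\rangle=a_1(u-\pi u,v-\pi v)+a_0(u,v)$. The operator $GP_iG^{-1}$ is the orthogonal projection onto $GV_i$ in the inner product

$$a(G^{-1}u,G^{-1}v)=\langle u,v\rangle+\epsilon a_1(\pi u,\pi v),$$

which converges to the inner product $\langle\cdot,\cdot\rangle$.

Extend a basis of $V_i\cap\mathcal N$ to a basis of $V_i$ by vectors $x_j$. Then $GV_i$ is spanned by $V_i\cap\mathcal N$ and the vectors $Gx_j$, whose limits $\pi x_j$ are linearly independent in $\mathcal N^\perp$. Hence $GP_iG^{-1}$ converges to the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $(V_i\cap\mathcal N)\oplus\pi V_i$. Thus $GEG^{-1}\to E_{\mathcal N}\oplus E_0$, which proves the first assertion.

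A product of orthogonal projections preserves the norm of a vector exactly when every factor fixes that vector. Since the $\pi V_i$ span $\mathcal N^\perp$, the multiplicity of the singular value 1 in the limit is the right-hand side of (3.4). The singular values of $E$ are continuous and less than 1 on $0<\epsilon\le\infty$, where $\epsilon=\infty$ stands for the form $a_1$. The second assertion follows. □

In particular, $K_*$ is finite exactly when (A1) holds, in agreement with the additive result of Ref. 2.

## 4. General Inexact Subspace Solvers

We now allow the corrections to be computed in any manner, for instance by an inner conjugate gradient iteration. Fix $t$. Starting from an error $e_0$, such a sweep produces errors $e_i=e_{i-1}-y_i$ with $y_i\in V_i$. The natural accuracy requirement is

$$\|P_ie_{i-1}-y_i\|_a\le\delta\|P_ie_{i-1}\|_a,\qquad i=1,\dots,J, \tag{4.1}$$

with $0\le\delta<1$. For linear solvers, this is assumption (4.20) of Ref. 6.

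More generally, we compare the sweep with any instance of Algorithm 2.1 that satisfies (H). With $\gamma=\delta/\sqrt{1-\delta^2}$, we require that, for every $i$,

$$\big(a(e_{i-1},z)-b_i(y_i,z)\big)^2\le\gamma^2\big(\|e_{i-1}\|_a^2-\|e_i\|_a^2\big)\,d_i(z,z),\qquad\forall z\in V_i. \tag{4.2}$$

This implies $\|e_i\|_a\le\|e_{i-1}\|_a$; for $\gamma=0$, the reason is that $y_i$ is the correction of Algorithm 2.1. When $b_i=a$, conditions (4.1) and (4.2) are equivalent, because

$$\|e_{i-1}\|_a^2-\|e_i\|_a^2=\|P_ie_{i-1}\|_a^2-\|P_ie_{i-1}-y_i\|_a^2.$$

**Lemma 4.1.** *Assume* (H) *and* (4.2). *Then, for all $g\in V$,*

$$|a(e_J,g)-a(e_0,E^*g)|\le\gamma\big(\|e_0\|_a^2-\|e_J\|_a^2\big)^{1/2}\big(\|g\|_a^2-\|E^*g\|_a^2\big)^{1/2}.$$

**Proof.** Define $\tilde z$ by $M(\tilde x,\tilde z)=a(\Pi\tilde x,g)$ for all $\tilde x\in\widetilde V$. By (2.2), $a(e,\Pi\tilde z)=a(\Pi Ye,g)$ for every $e$, so $E^*g=g-\Pi\tilde z$. By (2.1),

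$$\|g\|_a^2-\|E^*g\|_a^2=2M(\tilde z,\tilde z)-\|\Pi\tilde z\|_a^2=\sum_id_i(z_i,z_i).$$

Since $e_J=e_0-\Pi\tilde y$, we also have

$$a(e_J,g)-a(e_0,E^*g)=a(e_0,\Pi\tilde z)-M(\tilde y,\tilde z)=\sum_i\big(a(e_{i-1},z_i)-b_i(y_i,z_i)\big).$$

Apply (4.2) to each term and then the Cauchy–Schwarz inequality. The energy differences telescope. □

**Theorem 4.1.** *Assume* (H), *and let $\rho=\|E\|_a$. Every sweep that satisfies* (4.2) *obeys*

$$\|e_J\|_a\le\frac{\rho+\delta}{1+\rho\delta}\,\|e_0\|_a. \tag{4.3}$$

*If the sweep is linear, say $e_J=\widehat Ee_0$, and satisfies* (4.2) *for all $e_0$, then*

$$\big|\operatorname{artanh}\sigma_j(\widehat E)-\operatorname{artanh}\sigma_j(E)\big|\le\operatorname{artanh}\delta,\qquad j=1,\dots,n. \tag{4.4}$$

**Proof.** Let $e_0$ and $g$ be unit vectors, and put $s=\|e_J\|_a\le1$ and $s'=\|E^*g\|_a\le\rho<1$. If $e_J=sg$, Lemma 4.1 gives

$$s-s'\le\gamma\sqrt{1-s^2}\sqrt{1-s'^2}.$$

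In particular, $s<1$. Since

$$\frac{s-s'}{\sqrt{1-s^2}\sqrt{1-s'^2}}=\sinh(\operatorname{artanh}s-\operatorname{artanh}s'),\qquad\gamma=\sinh(\operatorname{artanh}\delta),$$

we conclude that

$$\operatorname{artanh}s\le\operatorname{artanh}s'+\operatorname{artanh}\delta. \tag{4.5}$$

A unit vector $g$ with $e_J=sg$ always exists, so (4.3) follows from the addition formula for $\tanh$. If instead $E^*g=s'e_0$, the same argument gives (4.5) with $s$ and $s'$ interchanged.

Now let the sweep be linear, and suppose that $\sigma_j(\widehat E)>0$. In the span of the first $j$ right singular vectors of $\widehat E$, choose a unit vector $e_0$ such that $\widehat Ee_0$ is orthogonal to the first $j-1$ left singular vectors of $E$. With $g=\widehat Ee_0/s$, we have $s\ge\sigma_j(\widehat E)$ and $s'\le\sigma_j(E)$. Then (4.5) gives one half of (4.4). That half is trivial if $\sigma_j(\widehat E)=0$.

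For the other half, we may suppose that $\sigma_j(E)>0$. In the span of the first $j$ left singular vectors of $E$, choose a unit vector $g$ such that $E^*g$ is orthogonal to the first $j-1$ right singular vectors of $\widehat E$. With $e_0=E^*g/s'$, we have $s'\ge\sigma_j(E)$ and $s\le\sigma_j(\widehat E)$. The interchanged form of (4.5) completes the proof. □

Inequality (4.3) has the form of the classical Schwarz–Pick lemma, which suggested it. Neither $J$ nor the overlap of the subspaces enters. We can therefore pass from Sec. 3 to solvers with arbitrary dependence on the parameters.

**Corollary 4.1.** *Assume* (H), *and suppose that* (4.2) *holds for all $t$ and $e_0$ with the same $\delta<1$. Then* (4.3) *holds with $\rho$ replaced by $(1-1/K_*)^{1/2}$. If the sweeps are linear, the constants $\widehat K_*^{(r)}$ formed with $\widehat E$ satisfy*

$$\frac{1-\delta}{1+\delta}\,K_*^{(r)}\le\widehat K_*^{(r)}\le\frac{1+\delta}{1-\delta}\,K_*^{(r)},\qquad0\le r<n.$$

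**Proof.** The factor in (4.3) increases with $\rho$. For the second assertion, use (4.4), the identity $(1-\sigma^2)^{-1}=\cosh^2(\operatorname{artanh}\sigma)$, and the inequality $\cosh(x+y)\le e^{|y|}\cosh x$. □

Suppose, for example, that a successive multilevel method with exact patch solves converges uniformly in the parameter and the mesh size (see Ref. 1 for such results). Then it still does so when each patch problem is solved only to a fixed relative energy accuracy $\delta<1$.

## 5. Examples

We use two observations about exact solvers. First, if $\dim V=2$ and all $V_i$ are lines, then $E$ is a product of rank-one projections. Hence

$$\|E\|_a=\prod_{i=1}^{J-1}|\cos\angle_a(V_i,V_{i+1})|. \tag{5.1}$$

Second, for any decomposition and any $k$,

$$a_k(y_i,w_i)=0\ \text{ for all } i \text{ and all } y_i\in V_i\quad\Longrightarrow\quad v_i\in\ker a_k\ \text{ for all } i. \tag{5.2}$$

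This follows by taking $y_i=v_i$ successively for $i=J,J-1,\dots,1$.

### 5.1. *Dependence on the test functions is needed*

Consider (1.3). Here $V_1,\dots,V_{2\nu}$ alternate between the two coordinate axes, and $V_{2\nu+1}=\mathcal N$ is spanned by $\xi=(1,1)^t$. The absolute cosine between the axes is $1/(1+\epsilon)$. The squared cosine between an axis and $\mathcal N$ is $\epsilon/(2+2\epsilon)$. By (5.1),

$$\|E\|_a^2=\frac{\epsilon}{2(1+\epsilon)^{4\nu-1}}.$$

The maximum is attained at $\epsilon=1/(4\nu-2)$, so

$$1-\frac1{K_*}=\frac{(4\nu-2)^{4\nu-2}}{2(4\nu-1)^{4\nu-1}}\le\frac2{27}.$$

Now take $v=\xi$ in the definition of $K^\flat$. By (5.2), the quotient for $k=0$ is finite only if all $v_i$ lie in $\mathcal N$. This forces $w_i=\xi$ for all $i$, and the quotient for $k=1$ is then $\nu+1$. Corollary 3.1 gives

$$K_*\le\frac{27}{25},\qquad2(\alpha+\beta)\ge2K^\flat\ge2(\nu+1).$$

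Thus the infimum over decompositions and the supremum over test functions in (3.1) cannot be interchanged, even at the cost of a universal constant.

### 5.2. *Theorem 3.2 does not extend to three forms*

We adapt Example 10 of Ref. 2. On $\mathbb R^2$, let

$$|x|_0^2=x_2^2,\qquad|x|_1^2=x_1^2,\qquad|x|_2^2=(x_1-x_2)^2,$$

and use exact solvers on $V_{k+1}=\ker a_k$, $k=0,1,2$. By (5.1),

$$\|E\|_a^2=\frac{t_0^2t_2^2}{(t_1+t_2)(t_0+t_2)^2(t_0+t_1)}\le\frac{t_0t_2}{(t_0+t_2)^2}\le\frac14.$$

Hence both sides of (3.1) are at most $4/3$.

Suppose that a linear map $\Phi$ on $V\times\widetilde V$ satisfied (3.3) for $k=0,1,2$ with some finite $K$. For $v\in\ker a_k$ and all $\lambda\in\mathbb R$, we would have

$$2\lambda M_k(\tilde y,\Phi(v,0))+F_k(\Phi(0,\tilde y),\tilde y)\le0.$$

Then $M_k(\tilde y,\Phi(v,0))=0$ for all $\tilde y$. By (5.2), only the component of $\Phi(v,0)$ in $V_{k+1}$ can be nonzero. Applied to the three vectors in $(1,1)^t=(1,0)^t+(0,1)^t$, this contradicts linearity.

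### 5.3. *The bound (4.3) is optimal*

Fix $\rho,\delta\in[0,1)$, and put $c=\sqrt{1-\rho^2}$. Let $a_0=a_1$ be the Euclidean inner product on $\mathbb R^{m+1}$, $m\ge1$, so that the rates do not depend on $\epsilon$. Starting from an orthonormal basis $x_0,\dots,x_m$, define

$$\psi_0=x_0,\qquad\psi_i=\rho\psi_{i-1}+cx_i,\qquad\chi_i=-c\psi_{i-1}+\rho x_i.$$

For each $i$, the vectors $\chi_1,\dots,\chi_i,\psi_i,x_{i+1},\dots,x_m$ form an orthonormal basis.

We correct successively along $\psi_0,\dots,\psi_m$ with relaxation parameter $1+\delta$. Step $i$ multiplies the $\psi_i$-coordinate of the error by $-\delta$, so (4.1) holds. The sweep maps $\sum_i\xi_ix_i$ to $\sum_{i\ge1}\eta_i\chi_i+\tau_m\psi_m$, where

$$\tau_0=-\delta\xi_0,\qquad\tau_i=-\delta(\rho\tau_{i-1}+c\xi_i),\qquad\eta_i=\rho\xi_i-c\tau_{i-1}.$$

Setting $\delta=0$ in these formulas shows that the exact method has rate $\rho$. For the given $\delta$, take all $\xi_i=1$. As $i\to\infty$,

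$$\tau_i\to-\frac{\delta c}{1+\rho\delta},\qquad\eta_i\to\rho+\frac{\delta c^2}{1+\rho\delta}=\frac{\rho+\delta}{1+\rho\delta}.$$

The error reduction factor therefore tends to the constant in (4.3) as $m\to\infty$.

## 6. Conclusions

For finite dimensional problems and convergent local solvers whose forms depend linearly on the parameters, the worst-case rate of successive subspace correction is given by the parameter-free identity (3.1). With one parameter, linear decompositions suffice, and all singular values are covered. Other local solvers of fixed relative accuracy are handled by a comparison that does not depend on the number of subspaces.

The comparison (4.3) is optimal among bounds in terms of $\rho$ and $\delta$, although a particular solver may do better. As with the Xu–Zikatanov identity, obtaining a mesh-independent bound from (3.1) for a given discretization still requires the construction of suitable decompositions. Theorems 3.1 and 3.2 show that such decompositions exist whenever the bound is true.
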